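# THE BEHRENS-FISHER PROBLEM FOR JOINTLY NORMAL SAMPLES WITH UNKNOWN CROSS SAMPLE DEPENDENCE

Claude

*Autonomous unpublished manuscript*

Consider finitely many random samples from Normal populations with unknown means and variances, and suppose that the observations are jointly Normal with unknown cross sample covariances. We show that the one sample Student margins of error can be combined as if they were standard deviations, with no loss of coverage. Adding the margins gives a valid interval for a sum or difference of the means, at every level and for all sample sizes of at least two. If the correlations between the sample means are bounded, substituting the margins in the worst case standard deviation gives a valid interval, provided that either the error level is at most 0.05 and every sample has at least five observations, or it is at most 0.10 and every sample has at least seven. Under that proviso, the two sample pivot with Hsu's degrees of freedom is conservative as soon as the two sample means are uncorrelated. For equal sample sizes, these intervals are the shortest valid ones among those that are centered at the usual estimator and have a half width homogeneous in the sample standard deviations. Without joint Normality, adding the margins inflates the error level by a factor of at most $\mathrm e$, and this constant is sharp.

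**1. Introduction.** This paper asks how population means can be compared, with a guaranteed level at the actual sample sizes, when the samples may depend on one another. For $i=1,\dots,k$, assume that $n_i\ge2$ and

$$X_{i,1},\dots,X_{i,n_i}\ \text{ are iid Normal, with mean }\mu_i\text{ and variance }\sigma_i^2>0.\tag{1}$$

Let $\bar X_i$ and $S_i^2$ be the sample mean and the unbiased sample variance. Write $t_{\nu,p}$ for the upper $p$ quantile of Student's distribution with $\nu$ degrees of freedom. Given $\alpha\in(0,1)$, put

$$\nu_i=n_i-1,\qquad t_i=t_{\nu_i,\alpha/2},\qquad d_i=\frac{\sigma_i}{\sqrt{n_i}},\qquad H_i=\frac{t_iS_i}{\sqrt{n_i}}.$$

Thus $d_i$ is the standard deviation of $\bar X_i$, and $H_i$ is the margin of error of the Student interval for $\mu_i$. The two sample pivot is

$$W=\frac{\bar X_1-\bar X_2-(\mu_1-\mu_2)}{\sqrt{S_1^2/n_1+S_2^2/n_2}}.$$

For *independent* samples it is classical [Hsu (1938), Mickey and Brown (1966)] that

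$$P\big(|W|>t_{\min(\nu_1,\nu_2),\alpha/2}\big)\le\alpha,\tag{2}$$

and Banerjee (1961) showed that $\bar X_1-\bar X_2\pm\sqrt{H_1^2+H_2^2}$ has coverage at least $1-\alpha$. Wang and Liu (2026) study the optimality of Hsu's interval in that setting. Taraldsen (2026) proves the validity of the Behrens-Fisher solution, with scale estimators that are independent of the location estimators.

Majumdar and Majumdar (2017a) showed that the asymptotic validity of $W$ needs neither independence of the samples nor a condition on $n_1/n_2$. It is enough that the standardized sample means have a spherically symmetric joint limit. For independent pairs, Majumdar and Majumdar (2017b) showed that it is necessary and sufficient for the correlation of the sample means to tend to zero. These results suggest a finite sample question: can a valid interval be obtained from information on the correlations of the sample means alone, whatever the rest of the dependence may be? We study it under the assumption that

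$$\{X_{i,j}:1\le i\le k,\ 1\le j\le n_i\}\ \text{ is jointly Normal, possibly singular.}\tag{3}$$

This allows samples that share an unknown set of observations, paired samples whose pairing has been lost, pair correlations that vary from pair to pair, and dependence at unknown lags.

The natural candidates are already in use. One is to declare two means different when their separate intervals do not overlap [Schenker and Gentleman (2001)]. Another is to combine margins by the rule for combining standard deviations, an approximation recommended by Zou and Donner (2008). Cocci and Plagborg-Møller (2021) give an asymptotic theory of worst case standard errors under unknown correlations. We know of no finite sample guarantee for these procedures under (1) and (3).

The difficulty is that *the mean of one sample need not be independent of the variance of another*. Indeed, $\bar X_1$ is correlated with the residuals of the second sample whenever $\operatorname{Cov}(\bar X_1,X_{2,j})$ varies with $j$. The classical proofs condition on the sample variances and apply Jensen's inequality, and that conditioning is no longer available. Some finite sample bounds do allow the numerator and denominator of a pivot to be dependent. Those of Bakirov and Székely (2006) and Ibragimov and Müller (2016) concern independent observations with unequal variances. That of Hansen (2022) concerns the jackknife and uses the Cauchy distribution as its reference.

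Theorem 1 shows that margins can be added under (1) and (3), with no further restriction. Theorem 2, the main result, shows that they can be substituted in any convex, homogeneous, nondecreasing bound on a standard deviation, with no independence between the numerator and the sample variances. It requires that

$$\alpha\le0.05\ \text{ and }\ \min_in_i\ge5,\qquad\text{or}\qquad\alpha\le0.10\ \text{ and }\ \min_in_i\ge7.\tag{4}$$

Corollary 1 deduces that, under (1), (3), and (4), the bound (2) holds whenever the two sample means are uncorrelated. For equal sample sizes, Theorem 3 determines all valid intervals of a natural form. Proposition 1 shows that neither restriction in (4) can simply be dropped, and Proposition 2 gives the cost of dropping (3) in Theorem 1. Section 2 contains the statements, followed by the proofs. Appendices A.1 and A.2 contain the estimates and the two cited facts that the proofs use.

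**2. Results and Proofs.** Throughout, (1) is assumed. Let $d=(d_1,\dots,d_k)$ and $H=(H_1,\dots,H_k)$. For a fixed nonzero $\ell\in\Re^k$, let $\theta=\sum_i\ell_i\mu_i$ and $\widehat\theta=\sum_i\ell_i\bar X_i$. Homogeneous will mean positively homogeneous of degree one.

**Theorem 1** Under (3), for every $\alpha\in(0,1)$ and all $n_i\ge2$,

$$P\Big(|\widehat\theta-\theta|>\sum_i|\ell_i|H_i\Big)\le\alpha.\tag{5}$$

**Remark 1** For $k=2$, rejecting $\mu_1=\mu_2$ when the two $100(1-\alpha)\%$ Student intervals are disjoint is therefore a test of level $\alpha$ under (3). For general $k$, Bonferroni's inequality would give only $k\alpha$ in (5). //

**Theorem 2** Assume (4). Let $\psi:[0,\infty)^k\to[0,\infty)$ be convex, homogeneous, and nondecreasing in each coordinate. Let $T$ be a random variable such that $T$ and all the observations are jointly Normal, and $\operatorname{Var}(T)\le\psi(d)^2$. Then

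$$P\big(|T-ET|>\psi(H)\big)\le\alpha.$$

**Corollary 1** Let $k=2$, and assume (3) and (4). If $\operatorname{Corr}(\bar X_1,\bar X_2)\ge-\rho$ for some $\rho\in[0,1]$, then

$$\bar X_1-\bar X_2\ \pm\ \sqrt{H_1^2+H_2^2+2\rho H_1H_2}\tag{6}$$

covers $\mu_1-\mu_2$ with probability at least $1-\alpha$. In particular, (2) holds if $\operatorname{Corr}(\bar X_1,\bar X_2)\ge0$.

**Remark 2** Under (3), the two standardized sample means have a spherically symmetric law exactly when they are uncorrelated. The case $\rho=0$ is thus a finite sample counterpart of Proposition 3 of Majumdar and Majumdar (2017a).

If each observation is correlated with at most one observation of the other sample, one may take $\rho=\sqrt{\min(n_1,n_2)/\max(n_1,n_2)}$ in (6), without knowing the pairing or the pair correlations. //

To discuss optimality, let $\mathcal R$ be a nonempty set of $k\times k$ correlation matrices. Suppose that $\Delta\Gamma\Delta\in\mathcal R$ whenever $\Gamma\in\mathcal R$ and $\Delta$ is diagonal with entries $\pm1$. Sets defined by bounds $|\Gamma_{ij}|\le\rho_{ij}$ are examples. Let $\mathcal P(\mathcal R)$ be the family of all laws satisfying (1) and (3) under which the correlation matrix of the sample means lies in $\mathcal R$. The worst case standard deviation of $\widehat\theta$ is $\psi_{\mathcal R}(d)$, where

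$$\psi_{\mathcal R}(x)=\sup_{\Gamma\in\mathcal R}\Big(\sum_{i,j}\ell_i\ell_j\Gamma_{ij}x_ix_j\Big)^{1/2}.$$

**Theorem 3** Assume that either (4) holds or $\mathcal R$ is the set of all correlation matrices.

(a) The infimum over $\mathcal P(\mathcal R)$ of the coverage probability of $\widehat\theta\pm\psi_{\mathcal R}(H)$ equals $1-\alpha$.

(b) Suppose that $n_1=\dots=n_k$, and let $g:(0,\infty)^k\to[0,\infty)$ be measurable and homogeneous. Then $\widehat\theta\pm g(H)$ has coverage at least $1-\alpha$ throughout $\mathcal P(\mathcal R)$ if and only if $g\ge\psi_{\mathcal R}$ on $(0,\infty)^k$.

Theorem 1 also gives confidence bounds for nonlinear functions of $\mu=(\mu_1,\dots,\mu_k)$.

**Corollary 2** Assume (3), and let $B=\prod_i[\bar X_i-H_i,\bar X_i+H_i]$. If $\phi:\Re^k\to\Re$ is quasi-convex, then $P(\phi(\mu)>\max_B\phi)\le\alpha/2$.

The next two results concern the assumptions.

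**Proposition 1** (a) Let $n_1=n_2=2$. For every $\alpha\in(0,1)$ there are $\rho\in(0,1)$ and a law satisfying (3), with $\operatorname{Corr}(\bar X_1,\bar X_2)=-\rho$, under which (6) has coverage below $1-\alpha$.

(b) For every $n_1=n_2\ge2$ there is a law satisfying (3), with uncorrelated sample means, under which (2) fails for all $\alpha$ sufficiently close to 1.

**Remark 3** We do not claim that the numbers in (4) are the best possible. In particular, our proof does not decide whether Theorem 2 holds at the usual levels for samples of size three or four. //

**Proposition 2** Under (1) alone, whatever the joint law of the samples, the probability in (5) is at most $\mathrm e\alpha$. No constant smaller than $\mathrm e$ works for all $k$, all sample sizes, and all $\alpha$.

Theorem 2 rests on the following inequality. Let $c_i=t_i/\sqrt{\nu_i}$, and let $|\cdot|$ denote the Euclidean norm.

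**Lemma 1** Assume (4). Let $G$ be standard Normal in $\Re^m$, let $|v|\le1$, and let $P_i$ be an orthogonal projection of rank $\nu_i$. If $a_i\ge0$ and $\sum_ia_i=1$, then

$$P\Big(\langle v,G\rangle>\sum_ia_ic_i|P_iG|\Big)\le\frac\alpha2.\tag{7}$$

**Remark 4** No relation among $v,P_1,\dots,P_k$ is assumed. Since the event in (7) is a cone, $G$ may be replaced by any spherically symmetric random vector.

One may also replace $c_i|P_iG|$ by $t_i\langle G,B_iG\rangle^{1/2}$, where $B_i$ is positive semidefinite with trace 1 and largest eigenvalue at most $1/\nu_i$. Indeed, $\nu_iB_i$ is a convex combination of projections of rank $\nu_i$, and the square root is concave. The lemma therefore covers quadratic variance estimators that do not have chi-square laws. //

The proofs use two representations. Let $\bar\Phi$ be the standard Normal tail function, which is convex on $[0,\infty)$, and let $\chi_\nu$ denote a chi variable with $\nu$ degrees of freedom. By the definition of $t_i$,

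$$E\bar\Phi(c_i\chi_{\nu_i})=\alpha/2.\tag{8}$$

Helmert's orthogonal transformation identifies the standardized $i^{\text{th}}$ sample with a standard Normal vector $(Z_i,U_i)\in\Re\times\Re^{\nu_i}$ such that

$$\bar X_i-\mu_i=d_iZ_i,\qquad H_i=d_ic_i|U_i|.\tag{9}$$

Conversely, any coupling of such vectors defines samples satisfying (1), and a jointly Normal coupling gives (3).

Under (3), all these variables are linear functions of one standard Normal vector $G$. Hence there are unit vectors $e_i$ and orthogonal projections $P_i$ of rank $\nu_i$ with

$$Z_i=\langle e_i,G\rangle,\qquad|U_i|=|P_iG|,\qquad P_ie_i=0.\tag{10}$$

The second representation splits $G$ along a unit vector $u$. Write $G=Zu+Y$, where $Z=\langle u,G\rangle$ is independent of $Y$. For a projection $P$ of rank $\nu$, let $s=|Pu|$, and choose a unit vector $q$ in the range of $P$ with $Pu=sq$. Every vector in that range which is orthogonal to $q$ is also orthogonal to $u$. Consequently,

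$$|PY|^2=\langle q,Y\rangle^2+\chi^2_{\nu-1},\qquad\langle q,Y\rangle\sim N(0,1-s^2),\tag{11}$$

and the two summands are independent. Here $\chi_0=0$.

<u>Proof of Theorem 1</u> Absorbing the nonzero $\ell_i$ into the observations and discarding the other samples, we may assume that every $\ell_i=1$. By (9) and (10), the event in (5) is $|\langle v,G\rangle|>N(G)$, where $v=\sum_id_ie_i$ and $N(x)=\sum_id_ic_i|P_ix|$.

We may assume that $v\ne0$. Put $u=v/|v|$, $r_i=|\langle e_i,u\rangle|$, and $\delta=\sum_id_ir_i$. Then $|v|=\langle v,u\rangle\le\delta$.

Split $G$ along $u$. Since $N$ is a seminorm, Anderson's inequality [Lemma A.4], applied conditionally on $Z$, gives

$$P\big(|\langle v,G\rangle|>N(G)\big)\le P\big(N(Y+Zu)<\delta|Z|\big)\le P\big(N(Y)<\delta|Z|\big)=2E\bar\Phi\big(N(Y)/\delta\big).$$

By the monotonicity and convexity of $\bar\Phi$,

$$E\bar\Phi\big(N(Y)/\delta\big)\le\sum_{i:\,r_i>0}\frac{d_ir_i}{\delta}\,E\bar\Phi\Big(\frac{c_i|P_iY|}{r_i}\Big).\tag{12}$$

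Since $P_ie_i=0$, Bessel's inequality gives $r_i^2\le1-|P_iu|^2$. By (11), $|P_iY|/r_i$ is therefore stochastically at least $\chi_{\nu_i}$. By (8), every expectation on the right of (12) is at most $\alpha/2$, and the weights add up to 1. □

<u>Proof of Lemma 1</u> We shall write $v=\sum_ia_iv_i$ in such a way that the cones $\{x:\langle v_i,x\rangle>c_i|P_ix|\}$ have a common axis of symmetry. Jensen's inequality can then be applied along that axis, although with random weights. The cones turn out to be narrow enough to pay for this randomness. Let $p$ denote the probability in (7).

*Step 1: the common axis.* For $\lambda\in[0,1]$, let

$$J_\lambda(x)=\sum_ia_i\sqrt{\lambda^2|x|^2+c_i^2|P_ix|^2},\qquad M(\lambda)=\max_{|x|=1}\big(\langle v,x\rangle-J_\lambda(x)\big).$$

If $M(0)\le0$, then $p=0$. Otherwise, since $M$ is continuous and $M(1)\le0$, we can fix $\lambda\in(0,1]$ with $M(\lambda)=0$. Let $u$ be a unit vector attaining this maximum.

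By homogeneity, $u$ maximizes $\langle v,\cdot\rangle-J_\lambda$ over all of $\Re^m$, so that $v=\nabla J_\lambda(u)$. Define

$$s_i=|P_iu|,\qquad h_i=\sqrt{1+\frac{c_i^2s_i^2}{\lambda^2}},\qquad D_i=\sqrt{1-h_i^{-2}},\qquad v_i=\frac{\lambda^2u+c_i^2P_iu}{\lambda h_i}.$$

Note that $c_is_i=\lambda h_iD_i$ and $D_i<1$. With $C=\sum_ia_ih_i$, we have $\lambda C=J_\lambda(u)=\langle v,u\rangle\le1$. Hence

$$v=\sum_ia_iv_i,\qquad1\le C\le1/\lambda.\tag{13}$$

*Step 2: a tangent bound for each cone.* Split $G$ along $u$. Fix $i$, suppress it from the notation, and take $q$ and $\chi_{\nu-1}$ from (11). Put

$$A=\frac{c\langle q,Y\rangle}{\lambda h},\qquad R=\sqrt{A^2+\frac{c^2}{\lambda^2}\chi^2_{\nu-1}},\qquad\omega=\frac AR,\qquad\gamma=h(1+D\omega).$$

Almost surely, $R>0$ and $\gamma>0$. For $x=zu+Y$, direct substitution gives

$$\langle v_i,x\rangle=\lambda h(z+DA),\qquad c^2|Px|^2=\lambda^2h^2(Dz+A)^2+c^2\chi^2_{\nu-1}.$$

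Since $h^2(1-D^2)=1$, it follows that

$$\langle v_i,x\rangle^2-c^2|Px|^2=\lambda^2(z^2-R^2).\tag{14}$$

At $z=R$ we have $\langle v_i,x\rangle=\lambda\gamma R>0$. By (14), the concave function $z\mapsto\langle v_i,x\rangle-c|Px|$ vanishes at $z=R$, and its derivative there is $2\lambda^2R/(2\lambda\gamma R)=\lambda/\gamma$. It lies below its tangent. Restoring the index,

$$\langle v_i,G\rangle-c_i|P_iG|\le\lambda(Z-R_i)/\gamma_i.\tag{15}$$

*Step 3: averaging.* By (13) and (15), the event in (7) implies $Z>\sum_i\pi_iR_i$, where

$$\pi_i=\frac{a_i/\gamma_i}{\sum_ja_j/\gamma_j}.$$

Since a harmonic mean is at most the corresponding arithmetic mean,

$$\pi_i\le\frac{a_i}{\gamma_i}\sum_ja_j\gamma_j=\frac{a_i(C+\xi)}{h_i(1+D_i\omega_i)},\qquad\text{where }\ \xi=\sum_ja_jh_jD_j\omega_j.$$

The $\pi_i$ and $R_i$ are functions of $Y$. Conditioning on $Y$ and using the convexity of $\bar\Phi$, we obtain

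$$p\le\sum_i\frac{a_i}{h_i}\,E\Big[\bar\Phi(R_i)\frac{C+\xi}{1+D_i\omega_i}\Big].$$

Replacing $Y$ by $-Y$ preserves its law, fixes every $R_i$, and changes the signs of $\xi$ and every $\omega_i$. Averaging the two versions replaces the last fraction by $(C-\xi D_i\omega_i)/(1-D_i^2\omega_i^2)$. Also, by concavity,

$$|\xi|\le\sum_ja_j\sqrt{h_j^2-1}\le\sqrt{C^2-1}.$$

Therefore

$$p\le\sum_i\frac{a_i}{h_i}\,E\Big[\bar\Phi(R_i)\,\frac{C+\sqrt{C^2-1}\,D_i|\omega_i|}{1-D_i^2\omega_i^2}\Big].\tag{16}$$

Each expectation now involves only one projection.

*Step 4: estimating the expectations.* Let $(\nu_0,\alpha_0)$ be $(4,0.05)$ under the first alternative in (4), and $(6,0.10)$ under the second. Let $\beta=0.48$. Then

$$\frac1{\nu_i-1}+\frac1{t_i^2}\le\beta\quad\text{for every }i.\tag{17}$$

Under the first alternative, this follows from $t_i>2.776$, $2.570$, and $1.959$ for $\nu_i=4$, $\nu_i=5$, and $\nu_i\ge6$, respectively. Under the second, it follows from $t_i>1.943$, $1.812$, and $1.644$ for $\nu_i=6$, $7\le\nu_i\le10$, and $\nu_i\ge11$, respectively.

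By (11), the pair $(R_i,\omega_i)$ has the law considered in Lemma A.2, with

$$w=\frac{c_i^2}{\lambda^2},\qquad b=\frac{c_i^2(1-s_i^2)}{\lambda^2h_i^2},\qquad\frac{1+w}{1+b}=h_i^2,\qquad\sqrt{\nu_iw}=\frac{t_i}\lambda\ge t_i.$$

In the notation of Appendix A.1, let $\mathcal E=\mathcal E_{\nu_0}(t_{\nu_0,\alpha_0/2})$ and $\Omega=\Omega_{\nu_0}$. Lemma A.1 and (13) give

$$Q_{\nu_i}(t_i/\lambda)\le\frac\alpha2\lambda^{\mathcal E}\le\frac\alpha2C^{-\mathcal E}.$$

The fraction in (16) is nondecreasing in $|\omega_i|$, and $\Omega_{\nu_i}\le\Omega$. By (17) and Lemma A.2,

$$p\le\frac\alpha2\,C^{-\mathcal E}\sum_ia_i\sqrt{1+\beta D_i^2}\ E\,\frac{C+\sqrt{C^2-1}\,D_i\Omega}{1-D_i^2\Omega^2}.$$

By Lemma A.3 and the concavity of $h\mapsto\sqrt{(h-1)(3h-1)}$ on $[1,\infty)$, the sum is at most

$$C\Big(1+\big(\beta+\tfrac2{\nu_0}\big)(C-1)\Big)+(C-1)\sqrt{(C+1)(3C-1)}\;E\Omega.$$

Since $\sqrt{(C+1)(3C-1)}\le2C$, we conclude that

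$$p\le\frac\alpha2\,C^{1-\mathcal E}\big(1+K(C-1)\big),\qquad K=\beta+\frac2{\nu_0}+2E\Omega.\tag{18}$$

The constants are as follows.

| $\nu_0$ | $\alpha_0$ | $t_{\nu_0,\alpha_0/2}$ | $E\Omega$ | $1+K$ | $\mathcal E$ |
|---|---|---|---|---|---|
| 4 | 0.05 | $2.7764\ldots$ | $4/(3\pi)$ | $2.828\ldots$ | $2.84\ldots$ |
| 6 | 0.10 | $1.9431\ldots$ | $16/(15\pi)$ | $2.492\ldots$ | $2.69\ldots$ |

In both cases $1\le K\le\mathcal E-1$. By Bernoulli's inequality, $1+K(C-1)\le C^K\le C^{\mathcal E-1}$, and (7) follows from (18). □

<u>Proof of Theorem 2</u> If $\psi(d)=0$, then $T=ET$ almost surely. Otherwise, let $\zeta$ be a subgradient of $\psi$ at the interior point $d$. Monotonicity gives $\zeta_i\ge0$. Homogeneity gives $\langle\zeta,d\rangle=\psi(d)$ and $\psi(x)\ge\langle\zeta,x\rangle$ for all $x\in[0,\infty)^k$.

Choose $G$ in (10) so that it also represents $T$. Then $T-ET=\psi(d)\langle v,G\rangle$ with $|v|\le1$. With $a_i=\zeta_id_i/\psi(d)$,

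$$\psi(H)\ge\langle\zeta,H\rangle=\psi(d)\sum_ia_ic_i|P_iG|.$$

Apply Lemma 1 to $v$ and to $-v$. □

<u>Proof of Corollary 1</u> Apply Theorem 2 with $T=\bar X_1-\bar X_2$ and $\psi(x)=(x_1^2+x_2^2+2\rho x_1x_2)^{1/2}$. For the last assertion, take $\rho=0$ and use $t_i\le t_{\min(\nu_1,\nu_2),\alpha/2}$. □

<u>Proof of Theorem 3</u> The function $\psi_{\mathcal R}$ is a seminorm on $\Re^k$ that is invariant under sign changes of the coordinates. It is therefore nondecreasing in each coordinate on $[0,\infty)^k$. When $\mathcal R$ contains all correlation matrices, $\psi_{\mathcal R}(x)=\sum_i|\ell_ix_i|$. Theorem 2 or Theorem 1 now gives the lower bound in (a) and the sufficiency in (b).

To finish (a), fix a law in $\mathcal P(\mathcal R)$ and an index $i$ with $\ell_i\ne0$, and let $d_j\to0$ in (9) for all $j\ne i$. Almost surely, $\widehat\theta-\theta\to\ell_i(\bar X_i-\mu_i)$ and $\psi_{\mathcal R}(H)\to|\ell_i|H_i$. The coverage therefore tends to $1-\alpha$.

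For the necessity in (b), fix $d\in(0,\infty)^k$ and $\Gamma\in\mathcal R$. In (9), let $(Z_1,\dots,Z_k)$ be Normal with covariance matrix $\Gamma$, and let $U_1=\dots=U_k$ be independent of it. Then $g(H)=g(d)c_1|U_1|$ is independent of $\widehat\theta$. By (8), coverage of at least $1-\alpha$ forces

$$g(d)^2\ge\operatorname{Var}(\widehat\theta)=\sum_{i,j}\ell_i\ell_j\Gamma_{ij}d_id_j.$$

Take the supremum over $\Gamma$. □

<u>Proof of Corollary 2</u> The set $L=\{x:\phi(x)<\phi(\mu)\}$ is convex and does not contain $\mu$. Choose $\ell\ne0$ with $\langle\ell,x-\mu\rangle\ge0$ on $L$. The event $B\subset L$ implies $\widehat\theta-\theta\ge\sum_i|\ell_i|H_i$.

Almost surely, this inequality becomes strict when the margins are computed at a level $\alpha'\in(\alpha,1)$. By Theorem 1 and the symmetry $G\mapsto-G$, its probability is at most $\alpha'/2$. Let $\alpha'\downarrow\alpha$. □

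<u>Proof of Proposition 1</u> We use (9) with $d_1=d_2=1$ and write $t=t_1=t_2$. Let $Z,Z',Z''$ be independent standard Normal variables.

(a) Choose $\rho=\cos2\vartheta$, with $0<\vartheta<\pi/4$, so close to 1 that $\kappa=(1-\rho)/(1+\rho)$ satisfies $t^2\kappa<1$. Choose $0<\delta<\sin\vartheta$ with $2t^2\delta^2<1$, and put

$$Z_1=Z\cos\vartheta+Z'\sin\vartheta,\qquad Z_2=-Z\cos\vartheta+Z'\sin\vartheta,$$

$$V=-\delta Z'\cot\vartheta+Z''\sqrt{1-\delta^2/\sin^2\vartheta},\qquad U_1=V+\delta Z,\qquad U_2=V-\delta Z.$$

Each $(Z_i,U_i)$ is standard Normal, and $\operatorname{Corr}(Z_1,Z_2)=-\rho$. The variable $V$ is independent of $Z$ and has variance $1-\delta^2$. The interval (6) fails exactly when

$$Z^2>t^2\max\big(V^2+\kappa\delta^2Z^2,\ \kappa V^2+\delta^2Z^2\big).$$

The second entry is the larger only if $V^2<\delta^2Z^2$, and then both entries are below $Z^2/t^2$. The failure event is therefore $(1-t^2\kappa\delta^2)Z^2>t^2V^2$. Its probability exceeds $\alpha$, because $1-t^2\kappa\delta^2>1-\delta^2$.

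(b) Let $\nu=n_1-1$, and let $V$ be standard Normal in $\Re^{\nu-1}$ and independent of $(Z,Z')$. Put $Z_1=(Z'+Z)/\sqrt2$, $Z_2=(Z'-Z)/\sqrt2$, $U_1=(Z_2,V)$, and $U_2=(Z_1,V)$. Then $|W|\le t$ if and only if $(\nu-t^2/2)Z^2\le t^2(Z'^2/2+|V|^2)$. By dominated convergence,

$$\lim_{t\downarrow0}\frac{P(|W|\le t)}t=\sqrt{\frac2{\pi\nu}}\;E\sqrt{Z'^2/2+|V|^2}<\sqrt{\frac2{\pi\nu}}\;E\chi_\nu.$$

The right side is the corresponding limit for Student's distribution. □

<u>Proof of Proposition 2</u> The argument is an expected shortfall bound of the kind used in risk aggregation. The constant $\mathrm e$ arises in the same way in Vovk and Wang (2020) and Li and Wang (2023).

Again assume that every $\ell_i=1$, and let $F_i=Z_i-c_i|U_i|$. The function $y\mapsto P(F_i>y)=E\bar\Phi(y+c_i|U_i|)$ is log-concave [Lemma A.5]. At 0 it has value $\alpha/2$ and a negative derivative. Hence, for some $m_i>0$, it is bounded by $(\alpha/2)\exp(-y/m_i)$ on all of $\Re$.

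Integrating over $y>-m_i$ gives $E(F_i+m_i)^+\le\mathrm e\,m_i\alpha/2$. By Markov's inequality,

$$P\Big(\sum_id_iF_i>0\Big)\le\frac{\sum_id_iE(F_i+m_i)^+}{\sum_id_im_i}\le\frac{\mathrm e\alpha}2.$$

The same bound holds with $-Z_i$ in place of $Z_i$, which proves the first assertion.

For sharpness, fix $\kappa\in(1,\mathrm e)$ and define $z$ by $\bar\Phi(z)=\kappa\alpha/2$. As $\alpha\to0$, the expansion of Mills' ratio gives, for a standard Normal $Z$,

$$E(Z\mid Z>z)=z+\frac{1+o(1)}z,\qquad\bar\Phi^{-1}(\alpha/2)=z+\frac{\ln\kappa+o(1)}z.$$

We can therefore fix $\alpha$, and then a common sample size $n$, so that $z>0$ and $E(Z\mid Z>z)>t_{n-1,\alpha/2}$.

Select one of $(-\infty,-z)$, $[-z,z]$, and $(z,\infty)$ at random, according to their standard Normal probabilities. Given the selection, let the $Z_i$ be iid from the standard Normal law conditioned on that interval. Let the $U_i$ be iid standard Normal vectors independent of all this, and take $d_i=\ell_i=1$ in (9).

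Then (1) holds and $EH_i\le t_{n-1,\alpha/2}$. By the law of large numbers, the conditional probability of the event in (5), given either tail interval, tends to 1 as $k\to\infty$. The two tail intervals have total probability $\kappa\alpha$. □

*A.1. Estimates for Student's distribution.* Let $f_\nu$ and $Q_\nu$ be the density and the upper tail function of Student's distribution with $\nu$ degrees of freedom. With $\eta_1,\eta_2,\dots$ iid standard Normal, define

$$\mathcal E_\nu(x)=\frac{xf_\nu(x)}{Q_\nu(x)},\qquad\Omega_\nu=\frac{|\eta_1|}{\sqrt{\eta_1^2+\dots+\eta_\nu^2}}.$$

Since $\Omega_\nu^2$ has the Beta$(1/2,(\nu-1)/2)$ law,

$$E\Omega_\nu=\frac{\Gamma(\nu/2)}{\sqrt\pi\,\Gamma((\nu+1)/2)},\qquad\frac{E\Omega_\nu^{j+2}}{E\Omega_\nu^j}=\frac{j+1}{j+\nu}\quad(j\ge0).\tag{19}$$

**Lemma A.1** The function $\mathcal E_\nu$ is nondecreasing on $(0,\infty)$, and $\mathcal E_\nu(t_{\nu,\alpha/2})$ is nondecreasing in the integer $\nu$. Consequently, if $\nu\ge\nu_0$, $\alpha\le\alpha_0$, and $0<\lambda\le1$, then

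$$Q_\nu(t_{\nu,\alpha/2}/\lambda)\le\frac\alpha2\,\lambda^{\mathcal E},\qquad\text{where }\ \mathcal E=\mathcal E_{\nu_0}(t_{\nu_0,\alpha_0/2}).$$

<u>Proof of Lemma A.1</u> Let $T$ have density $f_\nu$, and put $V_\nu=(\nu+1)T^2/(\nu+T^2)$. Integrating the identity

$$-(yf_\nu(y))'=\Big(\frac{(\nu+1)y^2}{\nu+y^2}-1\Big)f_\nu(y)$$

over $(x,\infty)$ gives $1+\mathcal E_\nu(x)=E(V_\nu\mid|T|>x)$. This is nondecreasing in $x$. At $x=t_{\nu,\alpha/2}$, it is the largest conditional mean of $V_\nu$ over events of probability $\alpha$.

We may realize $V_\nu$ as $(\nu+1)\Omega_{\nu+1}^2$. Then $V_{\nu+1}/V_\nu$ is independent of $V_\nu$ and has mean 1. Thus $V_{\nu+1}$ and $V_\nu$ have the same conditional mean on the event that is optimal for $V_\nu$, which proves the monotonicity in $\nu$.

The last assertion follows by integrating $(\ln Q_\nu)'(x)=-\mathcal E_\nu(x)/x$. □

**Lemma A.2** Let $\nu\ge2$, $w>0$, and $0\le b\le w$. For independent $\eta\sim N(0,1)$ and $\chi_{\nu-1}$, put

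$$R=\sqrt{b\eta^2+w\chi_{\nu-1}^2},\qquad\omega=\frac{\sqrt b\,\eta}R,\qquad h=\sqrt{\frac{1+w}{1+b}},\qquad D=\sqrt{1-h^{-2}}.$$

If $\beta\ge1/(\nu-1)+1/(\nu w)$ and $\Lambda:[0,1]\to[0,\infty)$ is nondecreasing, then

$$E\big[\bar\Phi(R)\Lambda(|\omega|)\big]\le Q_\nu(\sqrt{\nu w})\;h\sqrt{1+\beta D^2}\;E\Lambda(\Omega_\nu).$$

<u>Proof of Lemma A.2</u> We use Craig's (1991) formula in the form

$$\bar\Phi(r)=\int_1^\infty\frac{\exp(-yr^2/2)}{2\pi y\sqrt{y-1}}\,dy\qquad(r\ge0),\tag{20}$$

which can be checked by differentiation. Taking $r=\sqrt w\,\chi_\nu$ and integrating shows that

$$\frac{(1+wy)^{-\nu/2}}{2\pi y\sqrt{y-1}\;Q_\nu(\sqrt{\nu w})},\qquad y>1,$$

is a probability density. Let $\tau$ have this density.

Weighting by $\exp(-yR^2/2)$ preserves the form of the law of $(R,\omega)$, with $b$ and $w$ replaced by $b/(1+by)$ and $w/(1+wy)$. The first of these is at most the second, so $|\omega|$ is stochastically at most $\Omega_\nu$ under the weighted law. Hence

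$$E\big[\exp(-yR^2/2)\Lambda(|\omega|)\big]\le(1+wy)^{-\nu/2}\sqrt{\frac{1+wy}{1+by}}\;E\Lambda(\Omega_\nu).$$

For $y\ge1$,

$$\frac{1+wy}{1+by}=1+\frac{y(w-b)}{1+by}\le1+y(h^2-1).$$

By (20) and Jensen's inequality,

$$E\big[\bar\Phi(R)\Lambda(|\omega|)\big]\le Q_\nu(\sqrt{\nu w})\,\sqrt{1+(h^2-1)E\tau}\;E\Lambda(\Omega_\nu).$$

Since $1+(h^2-1)(1+\beta)=h^2(1+\beta D^2)$, it remains to show that $E\tau\le1+\beta$.

The function $y^{-1}(y-1)^{1/2}(1+wy)^{1-\nu/2}$ vanishes at 1 and at $\infty$. Integrating its derivative gives

$$(\nu-1)\,w\,E(\tau-1)=1+w-2E(1-1/\tau).$$

The density of $\tau$ is $y^{-1-\nu/2}(y-1)^{-1/2}$ times an increasing function of $y$. Under the density proportional to $y^{-1-\nu/2}(y-1)^{-1/2}$, the variable $1-1/y$ has the Beta$(1/2,(\nu+1)/2)$ law. Therefore $E(1-1/\tau)\ge1/(\nu+2)$, and

$$E\tau-1\le\frac1{\nu-1}+\frac\nu{(\nu-1)(\nu+2)w}\le\frac1{\nu-1}+\frac1{\nu w}\le\beta.$$

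□

**Lemma A.3** Let $\nu\ge4$, $0\le\beta\le1/2$, $h\ge1$, $D=\sqrt{1-h^{-2}}$, and $\Omega=\Omega_\nu$. Then

$$\sqrt{1+\beta D^2}\;E\frac1{1-D^2\Omega^2}\le1+\Big(\beta+\frac2\nu\Big)(h-1),\tag{21}$$

$$\sqrt{1+\beta D^2}\;E\frac{D\Omega}{1-D^2\Omega^2}\le\sqrt{(h-1)(3h-1)}\;E\Omega.\tag{22}$$

<u>Proof of Lemma A.3</u> In the expansion of $(1-D^2)^{-a}=h^{2a}$ in powers of $D^2$, the ratio of the coefficients of orders $j+1$ and $j$ is $(j+a)/(j+1)$. By (19) and cross multiplication,

$$\frac{E\Omega^{2j+2}}{E\Omega^{2j}}=\frac{j+1/2}{j+\nu/2}\le\frac{j+1/\nu}{j+1},\qquad\frac{E\Omega^{2j+3}}{E\Omega^{2j+1}}=\frac{j+1}{j+(\nu+1)/2}\le\frac{j+1/2}{j+1}.$$

Comparing the series term by term,

$$E\frac1{1-D^2\Omega^2}\le h^{2/\nu},\qquad E\frac\Omega{1-D^2\Omega^2}\le h\,E\Omega.$$

Since $1+\beta D^2\le(1-D^2)^{-\beta}$, the left side of (21) is at most $h^{\beta+2/\nu}$. The exponent is at most 1, so (21) follows by concavity.

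The square of the left side of (22) is at most

$$\Big(1+\frac{D^2}2\Big)D^2h^2(E\Omega)^2=\frac{(3h^2-1)(h^2-1)}{2h^2}(E\Omega)^2.$$

Now (22) follows from

$$2h^2(3h-1)-(3h^2-1)(h+1)=(h-1)^2(3h+1)\ge0.$$

□

*A.2. Two facts from convexity.*

**Lemma A.4 (Anderson (1955))** If $Y$ is a centered, possibly singular, Normal vector in $\Re^m$ and $N$ is a seminorm, then $P(N(Y+x)<r)\le P(N(Y)<r)$ for all $x\in\Re^m$ and $r\ge0$.

**Lemma A.5 (Prékopa (1973))** If $F$ is log-concave on $\Re\times\Re^m$, then $y\mapsto\int F(y,x)\,dx$ is log-concave. In particular, if $G$ is standard Normal and $f$ is concave, then $y\mapsto P(f(G)>y)$ is log-concave.
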